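# When Is Residual Neural Lifting Lossless? An Exact Threshold for Preserving the Attractors of MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual neural lifting minimizes the multilinear relaxation of a Markov random field over logits $z=u+\rho(v)$, where $u$ is free and $\rho$ is a neural branch. Wang, Ying, Luo and Yu proved that this lifting preserves finite critical points and local extrema. All local minima of a nonconstant relaxation lie at infinite logits, where that theorem does not apply. We extend the equivalence to these points and determine exactly how far it extends. Call $\rho$ of slope at most $\lambda$ if it is $\lambda$-Lipschitz up to a sublinear term. For $n$ variables with $s$ labels and generic unary factors, all admissible smooth branches of slope at most $\lambda$ have the same attractors as free logits if and only if
$$\lambda^2<\frac{2}{(s-1)\sqrt n-1}.$$
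Below this threshold, gradient flow converges from almost every initialization to a discrete local minimum at rate $O(1/t)$. We also find the exact threshold for arbitrary label counts, and for all energies and all initializations. A coordinatewise compression of the output brings any admissible network below both thresholds. Finally, we enlarge the known small-gap convergence region to its optimal size.

## 1 Introduction

Consider $n$ variables with finitely many labels each, and an energy $E(x)$ made of factors of any order. MAP inference is the problem of minimizing $E$. Replacing each variable by an independent random label gives a multilinear objective with the same minimum [2]. This objective can be minimized by gradient methods, either directly or through a graph neural network (GNN) fitted to the instance [3].

Wang et al. [1] combine the two approaches by adding a GNN output to free logits. Their main result [1, Theorem 4.5] says that this lifting is lossless: it preserves the infimum and the finite critical points, local extrema and Hessian inertia. They also prove an $O(1/t)$ rate from initializations very close to a unique MAP assignment [1, Theorem 4.11].

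However, a nonconstant relaxation has no finite local minimum [1, Theorem 4.9]. The points that the optimizer approaches are on the boundary of the probability simplices, at infinite logits. Whether lifting preserves those points is a separate question. We show that the answer depends on how steep the branch is at infinity.

Our results are as follows.

- We find the exact slope below which every admissible branch has the same attractors as free logits, namely the discrete local minima (Theorem 4.1). Compressing the output gives this property to networks of any depth and width (Corollary 4.2).
- We find the exact slope below which no trajectory, for any energy, converges to a point that one variable could improve (Theorem 4.3). The guarantee also holds for gradient descent (Corollary 4.4).
- We show that a restriction on the branch is necessary. Without one, any assignment with a strictly worse neighbor can become an attractor (Proposition 4.5).
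- For every branch, we prove a global $O(1/t)$ rate to the limiting loss with the best asymptotic constant. We also extend the small-gap theorem of [1] to the full MAP gap (Theorem 4.6).

**Related work.** Appendix A compares these results with work on lifts and softmax policy gradient, and credits the techniques we borrow.

## 2 Preliminaries

**Markov random fields.** Variable $i$ has $s_i\ge2$ labels, and there are at least three assignments in total. Put $D=\sum_i s_i$, $E_\star=\min E$ and $R_E=\max E-E_\star$. Vectors in $\mathbb R^D$ have one block per variable, $e_{i,a}$ is a coordinate vector, and norms are Euclidean. On the product of simplices $\mathcal P$, let
$$F(p)=\sum_xE(x)\prod_ip_i(x_i),$$
and let $g_i(a;p)$ be the expected energy when variable $i$ is set to $a$. We identify assignments with vertices of $\mathcal P$. Two assignments are *neighbors* if they differ in one variable. A *local minimum of $E$* is an assignment with no neighbor of lower energy.

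**Residual lifting.** A *branch* is a $C^1$ map $\rho:\mathbb R^m\to\mathbb R^D$. For $w=(u,v)$, set
$$z=u+\rho(v),\qquad p_i=\operatorname{softmax}(z_i),\qquad L(w)=\ell(z)=F(p).$$
The logit gradient $q=\nabla\ell(z)$ satisfies
$$q_i(a)=p_i(a)\bigl(g_i(a;p)-F(p)\bigr),\qquad \sum_aq_i(a)=0,\qquad |q_i(a)|\le R_E\,p_i(a).\tag{1}$$
A *trajectory* is a solution of $\dot w=-\nabla L(w)$. Along it,
$$\dot u=-q,\qquad -\dot L=\|\dot u\|^2+\|\dot v\|^2.\tag{2}$$
Hence $\|w(t)-w(0)\|\le\sqrt{tR_E}$, so trajectories exist for all $t\ge0$. The loss decreases to a limit $L_\infty$.

We use temperature one. A fixed temperature $\tau$ reduces to this case by dividing $u$, $v$ and $\rho$ by $\tau$, and time by $\tau^2$. This does not change the slope defined below.

**Limits.** Formula (1) defines $q(p)$ on all of $\mathcal P$. A point is *stationary* if $q(p)=0$, that is, if it is a critical point of $F$ on the open face containing it. Every vertex is stationary.

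A point is an *equilibrium* if $g_i(a;p)\ge F(p)$ for all $i,a$. The equilibrium vertices are the local minima of $E$.

When trajectories are unique, the *basin* of $\bar p$ is the set of $w(0)$ for which $p(t)\to\bar p$. An *attractor* is a point whose basin has positive Lebesgue measure.

The energy is *regular* if every stationary point $\bar p$ satisfies:

- **(R1)** the Hessian of $F$ on the open face containing $\bar p$ is nondegenerate at $\bar p$;
- **(R2)** $g_i(a;\bar p)\ne F(\bar p)$ whenever $\bar p_i(a)=0$.

For any fixed non-unary factors, almost every choice of unary tables gives a regular energy (Lemma B.6).

## 3 Methodology

### 3.1 The slope of a branch

Define the *slope* of $\rho$ by
$$\lambda(\rho)=\inf\bigl\{\operatorname{Lip}(\sigma):\ \sigma:\mathbb R^m\to\mathbb R^D,\ \ \|\rho(v)-\sigma(v)\|=o(\|v\|)\text{ as }\|v\|\to\infty\bigr\}\in[0,\infty].$$
The slope of a linear branch is its operator norm. A bounded branch has slope zero, however large its Jacobian is.

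A branch is *admissible* if it is $C^2$ and its first two derivatives grow at most polynomially. This includes mean-aggregation GNNs with tanh, softplus or GELU activations.

The thresholds depend only on the label counts. Put
$$\mu_i=\frac{\lfloor s_i^2/4\rfloor}{s_i},\quad N=\sum_i\mu_i,\quad \Omega=\max_k\Bigl[(s_k-1)^2+s_k(s_k-1)\sum_{i\ne k}\mu_i\Bigr],\quad \Lambda=\sqrt{\frac{2}{\sqrt\Omega-1}}.$$
Define $N^\circ,\Omega^\circ,\Lambda^\circ$ by the same formulas with $\mu_i^\circ=1-1/s_i$ in place of $\mu_i$. Then $\Lambda\le\Lambda^\circ$, with equality if $n=1$ or all $s_i\le3$. If all $s_i=s$, then $\Omega^\circ=n(s-1)^2$. We will use the equivalence
$$\lambda\ge\Lambda\iff\lambda^4(\Omega-1)\ge4(1+\lambda^2),\tag{3}$$
and its analogue for $\Lambda^\circ$.

### 3.2 Compressed residual lifting

Given a branch $\rho$ and a scale $c>0$, its *compression* is
$$\tilde\rho(v)=c\,\operatorname{arsinh}\bigl(\rho(v)/c\bigr),$$
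applied coordinatewise. Compression rescales the rows of the Jacobian, so it keeps the sparsity pattern of the preconditioner $I+JJ^\top$ studied in [1]. The free logits still reach every $z$.

## 4 Theory: Lossless Lifting at Infinity

All proofs are in Appendix B.

**Equivalence of attractors.**

**Theorem 4.1 (Exact threshold for lossless lifting).**

(i) *Let $E$ be regular, and let $\rho$ be admissible with $\lambda(\rho)<\Lambda^\circ$. The attractors are exactly the local minima of $E$. Their basins are open and nonempty, and together they have full measure. Every trajectory in the basin of a local minimum $x$ satisfies*
$$L(t)-E(x)\le\frac{N^\circ+o(1)}{t},\qquad \Bigl\|\prod_ip_i(t)-\delta_x\Bigr\|_{\rm TV}=O(1/t).$$

(ii) *For every finite $\lambda\ge\Lambda^\circ$ there is an admissible one-parameter branch of slope $\lambda$ with the following property. For any non-unary factors, and for a nonempty open set of unary tables, an assignment that is not a local minimum attracts a nonempty open set of initializations. If $\lambda>\Lambda^\circ$, the branch can be linear.*

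Part (i) includes $\rho=0$, so below the threshold the lifted and free problems have the same attractors. The branches in part (ii) satisfy every hypothesis of the lossless-lifting theorem of [1].

**Corollary 4.2 (Every admissible network can be made lossless).** *The compression of any admissible branch is admissible and has slope zero. For regular $E$ it therefore satisfies Theorem 4.1(i). In particular, almost every initialization whose loss is below the energies of all non-optimal local minima converges to a MAP assignment.*

**Arbitrary energies and initializations.** Symmetric models need not be regular. The next result has no genericity assumption and no exceptional initializations.

**Theorem 4.3 (Exact threshold for all trajectories).**

(i) *Let $\lambda(\rho)<\Lambda$. For every energy, every trajectory, every variable $k$ and every label $b$,*
$$\limsup_{t\to\infty}\,\bigl[g_k(b;p(t))-F(p(t))\bigr]\ge0.\tag{4}$$
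*In particular, if $p(t)$ converges, its limit is an equilibrium.*

(ii) *For every finite $\lambda\ge\Lambda$ there are an admissible one-parameter branch of slope $\lambda$, a unary energy, and a trajectory converging to a point that is not an equilibrium.*

For $n=1$ the model is an $s$-armed bandit with a nonlinear softmax policy. The theorem then says that all branches of slope at most $\lambda$ reach the optimal value, for all rewards and initializations, if and only if $1+\lambda^2<s/(s-2)$.

**Corollary 4.4 (Gradient descent).** *For each $\lambda<\Lambda$ there is $\epsilon\in(0,1]$, depending only on $\lambda$ and $\Omega$, with the following property. Suppose $\lambda(\rho)\le\lambda$, gradient descent uses step size $\eta>0$, and $\nabla L$ is $H$-Lipschitz on each segment between consecutive iterates. If $\eta H\le\epsilon$, then (4) holds along the iterates. If $\lambda^2<1/(\Omega-1)$, one may take $\epsilon=1$.*

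**Unrestricted branches.**

**Proposition 4.5 (Spurious attractors).**

(i) *For every energy, and every assignment $\bar x$ having a neighbor of strictly higher energy, some linear one-parameter branch makes $\bar x$ an attractor.*

(ii) *Let $E=x_2-x_1-x_3+x_1x_2+x_2x_3$ on $\{0,1\}^3$. On the path $1-2-3$, take the linear mean-aggregation layer*
$$\rho_i(v)=\bigl(4v_i+6\operatorname{mean}_{j\sim i}v_j\bigr)\,(1,-1)/\sqrt2.$$
*Then $(0,0,0)$ is an attractor, although two of its three neighbors have lower energy.*

**Convergence rates for every branch.**

**Theorem 4.6 (Global rate and optimal small-gap region).** *Let $\rho$ be any branch.*

(i) *For every energy and trajectory, $\limsup_{t\to\infty}t\,(L(t)-L_\infty)\le N$. For any label counts, equality is attained with free logits and a unary energy.*

(ii) *Suppose the MAP assignment is unique and the second-best energy is $E_\star+\Gamma$. If $\Delta_0=L(0)-E_\star<\Gamma$, then*
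$$L(t)-E_\star\le\frac{\Delta_0}{1+c_1\Delta_0t},\qquad c_1=\frac{(1-\Delta_0/\Gamma)^2}{N^\circ}.$$

Theorem 4.11 of [1] requires $\Delta_0\le\kappa\Gamma/(4nR_E)$, where $\kappa\le R_E$ is the least cost of changing one MAP label. Its rate constant is $c_0=\kappa^2/(16nR_E^2)$. Part (ii) enlarges the allowed gap by the factor $4nR_E/\kappa$, and on the old region $c_1\ge9(R_E/\kappa)^2c_0$. By Proposition 4.5(i), $\Gamma$ cannot be increased whenever a second-best assignment has a strictly worse neighbor.

## 5 Conclusion

A residual bypass always preserves the finite landscape, but it may add attractors at infinity. A bound on the slope of the branch excludes them exactly when it is below an explicit threshold. For fixed label counts the threshold decreases like $n^{-1/4}$, so no positive slope bound works for all instance sizes. Output compression gives slope zero and works for all of them.

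## A Related work

**Lifts.** The closest work is [1], from which we take the model and the identities (1) and (2). Levin, Kileel and Boumal [4] characterize the lifts that preserve local minima and stationary points. Both landscape theories concern finite parameter values.

**Softmax policy gradient.** With free logits, our flow is softmax gradient play in an identical-interest game. For one agent, Agarwal et al. [5] prove global convergence, and Mei et al. [6] obtain the $1/t$ rate from a nonuniform Łojasiewicz inequality. For potential games, Zhang et al. [7] prove convergence to equilibrium when stationary policies are isolated; see also [8].

For bandits with linear features, Mei et al. [9] and Lin et al. [10] showed that a parameterization can cause convergence to a suboptimal arm. They give feature conditions that prevent this, including a necessity result for three arms in [10]. The failure mechanism is thus known in that setting. Our contribution is the exact threshold, for nonlinear branches and any number of interacting variables.

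**Existence of limits.** Do, Jentzen and Kuckuck [11, Theorem 1.1] show that a gradient trajectory of a $C^1$ function definable in an o-minimal structure enters and leaves each definable set finitely often. If $\rho$ and $\exp$ are definable in one such structure, applying this to the sets $\{p_i(a)<c\}$ shows that $p(t)$ converges. Their theorem does not identify the limit. Below the threshold, Theorem 4.3 shows that it is an equilibrium. Our proofs do not use [11].

**Techniques.** Lemma B.1 follows the curve-selection proof of the Bochnak–Łojasiewicz inequality [15]. Comparing parameter growth with the logarithm of the inverse loss comes from implicit-bias theory [13, 14], and Lemma B.4 adapts the residual estimate of [13]. The pooling map in Lemma B.3 is an isotonic projection [17]. Regularity, and its use to obtain pure limits, follows the theory of potential games [12]. Lemma B.7 uses an invariant cone, as in stable manifold theory. The usual saddle-avoidance theorem [18] does not cover diverging parameters.

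## B Proofs of Section 4

### B.1 An identity at the boundary

Fix $c\in\mathbb R$. For $p$ in the relative interior of $\mathcal P$ with $\Delta=F(p)-c\in(0,1)$, define
$$\phi=\log\frac1\Delta,\qquad \pi=-\frac q\Delta,\qquad h_i(a)=\Bigl(1+\frac{\log p_i(a)}{\phi}\Bigr)_+\in[0,1].\tag{5}$$

**Lemma B.1.** *If $\Delta\to0$ along a sequence of such points, and the vectors in (5) converge to finite limits $(h,\pi)$, then $\langle h,\pi\rangle=1$.*

*Proof.* Choose a small open box around $(h,\pi)$ with rational endpoints. Let $\Sigma$ be the set of points $p$ whose vectors (5) lie in this box. It is semialgebraic, because the conditions on $h$ compare $p_i(a)$ with rational powers of $\Delta$. By compactness of $\mathcal P$, its closure contains a point $\bar p$ with $F(\bar p)=c$.

The Nash curve selection lemma [16, Proposition 8.1.13] applies to any point in the closure of a semialgebraic set. It gives an analytic curve $p(x)$, $|x|<1$, with $p(0)=\bar p$ and $p(x)\in\Sigma$ for $x>0$. Let $d\ge1$ and $d_{ia}\ge0$ be the orders of vanishing of $\Delta$ and $p_i(a)$ at $x=0$.

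Along the curve, $-q/\Delta$ is meromorphic and bounded for $x>0$, so it has a limit $\tilde\pi$ as $x\downarrow0$. The vector $h$ tends to $\tilde h_i(a)=(1-d_{ia}/d)_+$. By (1), $\tilde\pi$ has zero block sums, and $\tilde\pi_i(a)=0$ whenever $d_{ia}>d$.

Since $\log p(x)$ is a logit vector for $p(x)$,
$$\Delta'=\sum_{i,a}q_i(a)\,\frac{p_i(a)'}{p_i(a)}.$$
Multiply by $x/\Delta$ and let $x\downarrow0$. This gives $d=-\sum_{i,a}\tilde\pi_i(a)d_{ia}$. Therefore
$$1=\sum_{i,a}\tilde\pi_i(a)(1-d_{ia}/d)=\langle\tilde h,\tilde\pi\rangle.$$
The pair $(\tilde h,\tilde\pi)$ lies in the closure of the box. Shrinking the box proves the claim. ∎

### B.2 A gradient inequality along trajectories

Take $c=L_\infty$ in (5). If $\Delta$ reaches zero, the trajectory is constant afterwards and the rate bounds are trivial. Otherwise put
$$R=\limsup_{t\to\infty}\frac1{\|\pi(t)\|}.$$
A *limit pair* is a finite limit of $(h(t_j),\pi(t_j))$ along a sequence $t_j\to\infty$.

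**Lemma B.2.** *Every trajectory satisfies $R^2\le N$ and $\limsup t\Delta(t)\le N$. If $E$ is regular and $p(t)$ converges to a vertex $\bar p$, then every limit pair has $h=\bar p$, and both bounds hold with $N^\circ$.*

*Proof.* The squared distance from a vector in $[0,1]^{s_i}$ to the constant vectors is convex. Its maximum is therefore attained at a $0$–$1$ vector and equals $\max_j j(s_i-j)/s_i=\mu_i$. Since $\pi$ has zero block sums, each limit pair satisfies
$$1=\langle h,\pi\rangle\le\sqrt N\,\|\pi\|.$$
If $\liminf\|\pi(t)\|$ is finite, it is attained by a limit pair. Hence $R^2\le N$. By (2),
$$\frac d{dt}\frac1\Delta\ge\|\pi\|^2\ge\frac1N-o(1),$$
and integration gives the rate.

Now suppose that $E$ is regular and $p(t)$ converges to a vertex $\bar p$. If $\bar p_i(a)=0$, then (R2) gives $p_i(a)=O(|q_i(a)|)$. This is $O(\Delta)$ along any sequence on which $\pi$ is bounded, so $h_i(a)=0$. If $\bar p_i(a)=1$, then $h_i(a)=1$. Thus $h=\bar p$, and $\mu_i^\circ$ replaces $\mu_i$ above. ∎

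### B.3 The slope needed to suppress an improving label

**Lemma B.3.** *Suppose $\sigma$ is $\lambda$-Lipschitz and $\|\rho(v)-\sigma(v)\|=o(\|v\|)$. If a trajectory violates (4), then $\lambda\ge\Lambda$. If also $E$ is regular and $p(t)$ converges to a vertex, then $\lambda\ge\Lambda^\circ$.*

*Proof.* Write $s=s_k$. After shifting time, there is $\delta\in(0,R_E]$ such that
$$\dot u_k(b)=-q_k(b)\ge\delta\,p_k(b)\qquad(t\ge0).\tag{6}$$
Thus $L$ is strictly decreasing, and we may assume $0<\Delta<1$ throughout.

**Step 1: path lengths.** Put
$$A(t)=\int_0^t\frac{\|\dot u\|^2}{\Delta},\qquad B(t)=\int_0^t\frac{\|\dot v\|^2}{\Delta}.$$
By (2), $A+B=\phi(t)-\phi(0)\le\phi(t)$. For each $R'>R$, we have $1\le R'\|\dot u\|/\Delta$ at all large times. Multiply this by $\|\dot u\|$ or $\|\dot v\|$ and integrate, using Cauchy–Schwarz in the second case. This yields
$$\int_0^t\|\dot u\|\le RA+o(\phi),\qquad \int_0^t\|\dot v\|\le R\sqrt{AB}+o(\phi).\tag{7}$$
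Lemma B.2 gives $R<\infty$. Hence $z(t)=O(\phi(t))$, and
$$\varepsilon(t):=\sup_{t'\le t}\|\rho(v(t'))-\sigma(v(t'))\|=o(\phi(t)).$$

We claim that $R>0$. If $R=0$, then (7) gives $z=o(\phi)$, so eventually $p_k(b)\ge\sqrt\Delta$. By (6), $\|\dot w\|\ge\delta\sqrt\Delta$. Consequently
$$\|\dot w\|\le\frac{\|\dot w\|^2}{\delta\sqrt\Delta}=-\frac2\delta\,\frac d{dt}\sqrt\Delta.$$
The trajectory is then bounded, so $p_k(b)$ is bounded away from zero. Now (2) and (6) force $L\to-\infty$, a contradiction.

**Step 2: a limit pair.** Choose $t_j\to\infty$ with $\|\pi(t_j)\|\to1/R$, and write $\phi_j=\phi(t_j)$. Passing to a subsequence gives a limit pair $(h,\pi)$ and limits
$$z(t_j)/\phi_j\to Z,\qquad A(t_j)/\phi_j\to\alpha\in[0,1].$$
By the softmax formula,
$$h_i(a)=(Z_i(a)-c_i)_+,\qquad c_i=\max_aZ_i(a)-1.\tag{8}$$
By (6), $\pi_k(b)\ge0$, and $p_k(b)=O(\Delta)$ at the times $t_j$. Hence $h_k(b)=0$. Put $r=\sum_ah_k(a)$. By (8), $r\ge1$.

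Let $P$ be the orthogonal projection that sets coordinate $(k,b)$ to zero and centers the remaining coordinates in each block. Let
$$\nu=\sqrt{\tfrac s{s-1}}\Bigl(e_{k,b}-\tfrac1s\sum_ae_{k,a}\Bigr).$$
This is a unit vector orthogonal to the range of $P$. Lemma B.1 and the zero block sums of $\pi$ give
$$\langle Ph,\pi\rangle=1+\frac r{s-1}\,\pi_k(b)\ge1.$$
Since $\|\pi\|=1/R$ and $\sum_ah_k(a)^2\le r^2$,
$$R^2\le\|Ph\|^2\le\sum_{i\ne k}\mu_i+r^2\,\frac{s-2}{s-1}\le\frac{r^2(\Omega-1)}{s(s-1)}.\tag{9}$$
In the regular vertex case, Lemma B.2 gives $h=\bar p$. Then (9), and the rest of the proof, hold with $\mu_i^\circ$ and $\Omega^\circ$.

**Step 3: pooling the labels below $b$.** For $y\in\mathbb R^D$, let $\vartheta(y)$ be the unique solution of
$$y_k(b)-\vartheta=\sum_{a\ne b}(\vartheta-y_k(a))_+.$$
In particular, $\vartheta(y)\le y_k(b)$. Define $\Pi y$ by replacing $y_k(b)$ with $\vartheta$, and each other $y_k(a)$ with $\max\{y_k(a),\vartheta\}$. The other blocks are unchanged.

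The function $\vartheta$ is monotone in $y$ and commutes with adding a constant, so it is Lipschitz. Thus $\Pi$ is Lipschitz and positively homogeneous. Moreover, $\Pi y=P_{I(y)}y$, where
$$I(y)=\{b\}\cup\{a\ne b:y_k(a)<\vartheta(y)\}$$
and $P_I$ is the orthogonal projection that averages the coordinates $I$ of block $k$.

Fix $j$. On $[0,t_j]$, consider the Lipschitz curve
$$y(t)=u(t)+\sigma(v(t))-C_je_{k,b},\qquad C_j=2\varepsilon(t_j)+\log(sR_E/\delta)=o(\phi_j).$$
Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. There are finitely many sets $I$, so $\frac d{dt}\Pi y=P_{I(y)}\dot y$ almost everywhere. Therefore
$$\Pi y(t_j)-\Pi y(0)=U_j+V_j,$$
where
$$U_j=\int_0^{t_j}P_{I(y)}\dot u\,dt,\qquad V_j=\int_0^{t_j}P_{I(y)}\frac{d\sigma(v)}{dt}\,dt.$$

If $a\in I(y)\setminus\{b\}$, then $y_k(a)<y_k(b)$. By the choice of $C_j$, this implies $p_k(a)\le\delta p_k(b)/(sR_E)$. Then (1) gives $|q_k(a)|\le\delta p_k(b)/s$. With (6), we get $\sum_{a\in I(y)}\dot u_k(a)\ge0$. Since $\dot u$ has zero block sums,
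$$\langle\nu,P_{I(y)}\dot u\rangle=\sqrt{\tfrac s{s-1}}\;\frac1{|I(y)|}\sum_{a\in I(y)}\dot u_k(a)\ge0.$$

Divide by $\phi_j$ and pass to a further subsequence. Using (7), we obtain $Y:=\Pi Z=U+V$ with
$$\langle\nu,U\rangle\ge0,\qquad \|U\|\le R\alpha,\qquad \|V\|\le\lambda R\sqrt{\alpha(1-\alpha)}.\tag{10}$$

**Step 4: two orthogonal components of $V$.** Since $h_k(b)=0$, we have $\vartheta(Z)\le Z_k(b)\le c_k$. So the identity $h_i(a)=(Y_i(a)-c_i)_+$ holds as well.

The map $x\mapsto(x-c_i)_+$ is $1$-Lipschitz, and $\|Py\|^2$ is a nonnegative combination of squared differences within blocks. Hence
$$\|PY\|\ge\|Ph\|\ge R.$$
Also $Y_k(a)-\vartheta(Z)\ge h_k(a)$ for every $a$. By (9),
$$-\langle\nu,Y\rangle=\frac{\sum_a\bigl(Y_k(a)-\vartheta(Z)\bigr)}{\sqrt{s(s-1)}}\ge\frac r{\sqrt{s(s-1)}}\ge\frac R{\sqrt{\Omega-1}}.$$

By (10), it follows that $\|PV\|\ge R(1-\alpha)$ and $-\langle\nu,V\rangle\ge R/\sqrt{\Omega-1}$. These components are orthogonal, and $R>0$. Thus
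$$\lambda^2\alpha(1-\alpha)\ge(1-\alpha)^2+\frac1{\Omega-1}.\tag{11}$$
The maximum of $\lambda^2x(1-x)-x^2$ is $\lambda^4/(4(1+\lambda^2))$. So (11) and (3) give $\lambda\ge\Lambda$. ∎

### B.4 A trapping criterion

Choose a nonempty proper set $S_i$ of labels for each variable. Let $\bar p_i$ be uniform on $S_i$, and let $\mathcal Z$ be the space of logits that are constant on each $S_i$. For each index $g=(i,a)$ with $a\notin S_i$, put
$$d_g=\frac1{|S_i|}\sum_{a'\in S_i}e_{i,a'}-e_{i,a}\in\mathcal Z.$$
These vectors are linearly independent. We consider two settings.

- **Vertex setting.** Each $S_i=\{\bar x_i\}$, and $E$ is arbitrary. Here $\mathcal Z=\mathbb R^D$. Put $f_g=E(a,\bar x_{-i})-E(\bar x)$.
- **Unary setting.** The energy is $E=\sum_i\theta_i(x_i)$, with $\theta_i=0$ on $S_i$. Put $f_g=\theta_i(a)/|S_i|$.

In both settings $\nabla\ell(\mathcal Z)\subseteq\mathcal Z$. On $\mathcal Z$, the softmax formula gives $\ell(z)=f\bigl((e^{-\langle d_g,z\rangle})_g\bigr)$, where $f$ is smooth near $0$ and $\partial_gf(0)=f_g$.

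**Lemma B.4.** *Let $G$ be a nonempty set of indices with $f_g>0$. Let $\omega=\sum_{g\in G}c_gd_g$ with all $c_g>0$, and let $J:\mathbb R^m\to\mathcal Z$ be linear. Put $\chi_g=\langle d_g,(I+JJ^\top)\omega\rangle$. Assume $\chi_g=1$ on $G$, and one of the following:*

(a) *$\rho(v)=Jv$, and $\chi_g>1$ off $G$.*

(b) *$m=1$, $J^\top\omega\ne0$, and $\rho(v)=Jv+(1+v^2)^{1/4}y$ with $y\in\mathcal Z$. Here $\langle d_g,y\rangle=0$ on $G$, while $\langle d_g,y\rangle>0$ and $\chi_g\ge1$ off $G$.*

*Then $p(t)\to\bar p$ from a nonempty relatively open subset of $\mathcal Z\times\mathbb R^m$.*

*Proof.* The space $\mathcal Z\times\mathbb R^m$ is invariant. On it, with $\xi_g(w)=\langle d_g,z\rangle$,
$$-\nabla L=\sum_g(\partial_gf)\,e^{-\xi_g}\,\nabla\xi_g.$$
All the gradients $\nabla\xi_g$ are bounded. For $g\in G$, we have $\xi_g(w)=\langle D_g,w\rangle$ with $D_g=(d_g,J^\top d_g)$.

Put $w^*=(\omega,J^\top\omega)=\sum_{g\in G}c_gD_g$. By linear independence, choose $w^0\in\mathcal Z\times\{0\}$ with $f_ge^{-\langle D_g,w^0\rangle}=c_g$ on $G$. Start the clock at a large time $t_0$, and write
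$$w(t)=w^0+w^*\log t+r(t).$$

While $\|r\|\le1$, we have $f_ge^{-\xi_g}=c_ge^{-\langle D_g,r\rangle}/t$ on $G$. Off $G$, either hypothesis gives $e^{-\xi_g}=O(\epsilon(t))$, where $\epsilon(t)=t^{-1}e^{-c\sqrt{\log t}}$ for some $c>0$. Also $\partial_gf=f_g+O(1/t)$. Hence, with constants independent of $t_0$,
$$\dot r=\frac1t\sum_{g\in G}c_g\bigl(e^{-\langle D_g,r\rangle}-1\bigr)D_g+O(\epsilon(t)).$$

Since $x(e^{-x}-1)\le0$, we get $\frac d{dt}\|r\|^2\le C\epsilon(t)$. The function $\epsilon$ is integrable at infinity. For large $t_0$, every solution with $\|r(t_0)\|<1/2$ therefore keeps $\|r\|<1$. Then every $\xi_g\to\infty$, so $p(t)\to\bar p$. ∎

### B.5 The extremal branch

**Lemma B.5.** *In either setting of B.4, suppose $|S_k|=1$ and $b\notin S_k$. Suppose $f_g>0$ for all $g\ne(k,b)$. Put $s=s_k$ and*
$$\Omega_S=(s-1)^2+s(s-1)\sum_{i\ne k}\frac{|S_i|(s_i-|S_i|)}{s_i}.$$
*If $\lambda^4(\Omega_S-1)\ge4(1+\lambda^2)$, then the conclusion of Lemma B.4 holds for an admissible one-parameter branch of slope $\lambda$ that does not depend on $E$. If the inequality is strict, the branch can be linear.*

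*Proof.* Let $G$ contain all indices except $(k,b)$. Take $P$ and $\nu$ from the proof of Lemma B.3, and put
$$\omega_0=P\sum_i\sum_{a\in S_i}e_{i,a}.$$
Direct calculation gives
$$\|\omega_0\|^2=\frac{\Omega_S-1}{s(s-1)},\qquad \langle d_{k,b},\omega_0\rangle=\frac{s-2}{s-1},\qquad \langle d_{k,b},\nu\rangle=-\sqrt{\frac s{s-1}}.$$
For $g\in G$, we have $\langle d_g,\omega_0\rangle=1$, $\langle d_g,\nu\rangle=0$ and $\omega_0(g)<0$. Moreover,
$$\omega_0=\sum_{g\in G}(-\omega_0(g))\,d_g,$$
because both sides lie in $\mathcal Z$, have zero block sums, and agree outside the sets $S_i$.

Define a column vector $J$ of norm $\lambda$, and a multiple $\omega$ of $\omega_0$, by
$$J=\frac\lambda{\sqrt{2+\lambda^2}}\Bigl(\frac{\omega_0}{\|\omega_0\|}-\sqrt{1+\lambda^2}\,\nu\Bigr),\qquad \omega=\frac{2+\lambda^2}{2(1+\lambda^2)}\,\omega_0.$$
Then $J^\top\omega>0$ and
$$(I+JJ^\top)\omega=\omega_0-\frac{\lambda^2\|\omega_0\|}{2\sqrt{1+\lambda^2}}\,\nu.$$
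So $\chi_g=1$ on $G$, and
$$\chi_{k,b}=\frac1{s-1}\Bigl(s-2+\frac{\lambda^2\sqrt{\Omega_S-1}}{2\sqrt{1+\lambda^2}}\Bigr)\ge1.$$
Apply Lemma B.4(b) with $y=-\nu$, or Lemma B.4(a) if the inequality is strict. Both branches are admissible and have slope $\|J\|=\lambda$. ∎

### B.6 Regular energies

The notation $\tilde O$ hides a fixed power of $\log t$.

**Lemma B.6.** *For fixed non-unary factors, $E$ is regular for almost every choice of unary tables. If $E$ is regular and $\rho$ is admissible, every trajectory converges to a stationary point $\bar p$, with*
$$\|w(t)\|=O(\log t),\qquad \|p(t)-\bar p\|=\tilde O(t^{-1/2}).$$

*Proof.* Unary tables $\theta\in\mathbb R^D$ add $\langle\theta,p\rangle$ to $F$. Sard's theorem, applied to the gradient map on each open face, gives (R1) for almost every $\theta$. Under (R1), the critical points on a face form a discrete semialgebraic set, which is finite.

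Suppose label $(i,a)$ is absent from a face. The critical points on that face and their values do not depend on $\theta_i(a)$, whereas $g_i(a;\cdot)$ increases with $\theta_i(a)$ at unit rate. Fubini's theorem now gives (R2) for almost every $\theta$.

Let $E$ be regular and $\rho$ admissible. By (2) and Lemma B.2, the path length on $[t,2t]$ is at most $\sqrt{t\Delta(t)}=O(1)$. So $\|w(t)\|=O(\log t)$.

By admissibility, for some $d$ and all large $t$, the Hessian of $L$ along the trajectory has norm at most $H=\log^dt$ on $[t,t+1]$. Grönwall's inequality gives $\|\dot w(t')\|\ge\|\dot w(t)\|/e$ on $[t,t+1/H]$. Therefore $\Delta(t)\ge\|\dot w(t)\|^2/(e^2H)$, and $\|q\|=\tilde O(t^{-1/2})$.

The limit set of $p(t)$ is connected and lies in the finite stationary set. It is thus a single point $\bar p$.

For $p$ near $\bar p$, let $p'$ be obtained by conditioning each $p_i$ on the support of $\bar p_i$. By (R2), $\|p-p'\|=O(\|q(p)\|)$. By (R1),
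$$\|p'-\bar p\|=O(\|q(p')\|)=O(\|q(p)\|).$$
This proves the last estimate. ∎

### B.7 Fractional limits have null basins

**Lemma B.7.** *If $E$ is regular and $\rho$ is admissible, every stationary point $\bar p$ that is not a vertex has a basin of measure zero.*

*Proof.* The Hessian $\nabla^2\ell(z)$ is a polynomial function of $p$. Let $S$ be its value at $\bar p$. Differentiating (1) and using $q(\bar p)=0$ gives
$$S=C\,\nabla^2F(\bar p)\,C,$$
where $C$ is block diagonal with blocks $\operatorname{diag}(\bar p_i)-\bar p_i\bar p_i^\top$.

The range of $C$ is the nonzero tangent space of the face. On this space the Hessian of $F$ is nondegenerate. It has trace zero, because $F$ is affine in each block. So $S$ has a unit eigenvector $e$ with a negative eigenvalue. Let $\varsigma>0$ be the smallest modulus of a nonzero eigenvalue of $S$. Then
$$|\langle\zeta,S\zeta\rangle|\le\|S\zeta\|^2/\varsigma\qquad\text{for all }\zeta.\tag{12}$$

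Let $\mathcal A_T$ be the closed set of initializations satisfying
$$\|p(t)-\bar p\|\le t^{-1/3},\qquad \|w(t)\|\le\log^2t\qquad(t\ge T).$$
By Lemma B.6, the basin is the increasing union of the sets $\mathcal A_T$ over integers $T\ge2$.

Take two trajectories starting in $\mathcal A_T$, and put
$$\xi=w^1-w^2,\qquad \zeta=z^1-z^2,\qquad y=S\zeta,\qquad \Psi=-\langle\zeta,y\rangle-\tfrac\varsigma2\|\xi\|^2.$$
The following estimates hold for $t\ge T$, uniformly in the pair and in large $T$. The vector $C\zeta$ depends only on the differences between the two trajectories' log-probability ratios within the support of $\bar p$. Hence $\|y\|=O(t^{-1/3})$.

Suppose $\Psi>0$ at time $t$. By (12), $\|\xi\|=O(\|y\|)$. Put $\mathcal J=[\,I\ \ D\rho(v^1)\,]$. Admissibility gives:

- $\|\mathcal J\|=\tilde O(1)$ and $\zeta=\mathcal J\xi+\tilde O(\|\xi\|^2)$;
- the Jacobians at the two trajectories differ by $\tilde O(\|\xi\|)$;
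- $\nabla^2\ell=S+\tilde O(t^{-1/3})$ on the segment between $z^1$ and $z^2$.

In particular, $q^1-q^2=y+\tilde O(t^{-1/3}\|y\|)$. Since also $\|q^2\|=O(t^{-1/3})$,
$$\dot\xi=-\mathcal J^\top y+\tilde O(t^{-1/3}\|y\|),\qquad \dot\zeta=-\mathcal J\mathcal J^\top y+\tilde O(t^{-1/3}\|y\|).$$
Using $\|\mathcal J^\top y\|\ge\|y\|$ and (12), we obtain
$$\dot\Psi=2\|\mathcal J^\top y\|^2+\varsigma\langle\zeta,y\rangle+\tilde O(t^{-1/3}\|y\|^2)\ge\tfrac12\|y\|^2$$
for large $T$. So $\Psi(T)>0$ would imply $\Psi(t)\ge\Psi(T)$ for all $t\ge T$. This contradicts $\Psi\le\|y\|^2/\varsigma\to0$.

If $\xi(T)$ is a nonzero multiple of $(e,0)$, then $\Psi(T)>0$. The time-$T$ image of $\mathcal A_T$ therefore meets each line parallel to $(e,0)$ at most once. This image is $\sigma$-compact, so it is null by Fubini's theorem. The time-$T$ map is a $C^1$ diffeomorphism onto its image. Hence $\mathcal A_T$ is null, and so is the basin. ∎

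### B.8 Proof of Theorem 4.1

(i) By Lemmas B.6 and B.7, almost every trajectory converges to a vertex. If that vertex were not a local minimum, the trajectory would violate (4). Lemma B.3 would then give $\lambda(\rho)\ge\Lambda^\circ$. So the basins of the local minima together have full measure.

Conversely, let $x$ be a local minimum with vertex $\bar p$. By (R2), all its neighbors have strictly higher energy. A first-order expansion gives $c,r>0$ such that
$$F(p)-E(x)\ge c\|p-\bar p\|\qquad\text{for }p\in\mathcal P,\ \|p-\bar p\|\le r.\tag{13}$$
Shrink $r$ so that this ball contains no other stationary point. The set
$$\{w:\ \|p-\bar p\|<r,\ \ L(w)<E(x)+cr\}$$
is nonempty, open and forward invariant. By Lemma B.6 it lies in the basin of $\bar p$. Every trajectory in the basin enters this set, so the basin is open.

The loss bound is Lemma B.2. The total-variation bound follows from (13).

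(ii) Choose $k$ attaining $\Omega^\circ$, an assignment $\bar x$, and a label $b\ne\bar x_k$. In the vertex setting, require $f_{k,b}<0$ and $f_g>0$ for all other $g$. These conditions define a nonempty open set of unary tables, on which $\bar x$ is not a local minimum. Here $\Omega_S=\Omega^\circ$, so (3) and Lemma B.5 apply. ∎

### B.9 Proof of Corollary 4.2

An admissible branch grows at most polynomially. Its compression is therefore $O(\log\|v\|)$ at infinity and has slope zero. The first two derivatives of $\operatorname{arsinh}$ are bounded, so the compression is admissible. The last assertion follows from Theorem 4.1(i) and the monotonicity of $L$. ∎

### B.10 Proof of Theorem 4.3

Part (i) follows from Lemma B.3 and the definition of the slope.

For part (ii), choose $k$ attaining $\Omega$. Take $|S_k|=1$, a label $b\notin S_k$, and $|S_i|=\lfloor s_i/2\rfloor$ for $i\ne k$. Then $\Omega_S=\Omega$. Let the unary tables be $0$ on the sets $S_i$, $-1$ at $(k,b)$, and $1$ elsewhere. Lemma B.5 gives a trajectory converging to $\bar p$, and $g_k(b;\bar p)-F(\bar p)=-1$. ∎

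### B.11 Proof of Corollary 4.4

Put $\gamma=(1-\eta H/2)^{-1}\in[1,2]$. The descent lemma gives
$$\eta\|\nabla L(w_l)\|^2\le\gamma(\Delta_l-\Delta_{l+1}).$$
Suppose (4) fails. Fix $\lambda'\in(\lambda,\Lambda)$ and a $\lambda'$-Lipschitz map $\sigma$ as in the definition of the slope.

Interpolate $w$ linearly, giving each step duration $\eta$. On each step, keep $p,q,\Delta,\phi$ at their left-endpoint values. Then $\dot u=-q$. The bound $R^2\le N$ still holds, since it uses only Lemma B.1. Repeat the proof of Lemma B.3 at grid times, with three changes.

1. We have $A+B\le\gamma\sum_l(\Delta_l-\Delta_{l+1})/\Delta_l\le\gamma\phi$.
2. In the case $R=0$, the step lengths are eventually at most $2(\Delta_l-\Delta_{l+1})/(\delta\sqrt{\Delta_l})\le(4/\delta)(\sqrt{\Delta_l}-\sqrt{\Delta_{l+1}})$. The iterates are again bounded, which gives the same contradiction.
3. Within a step, $u+\sigma(v)$ moves by at most $(1+\lambda')\sqrt{2\eta R_E}$. Adding twice this constant to $C_j$ preserves the comparison of $p_k(a)$ with $p_k(b)$ in Step 3.

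In place of (11), we obtain some $\alpha\in[0,\gamma]$ with
$$\lambda'^2\alpha(\gamma-\alpha)\ge(1-\alpha)_+^2+\frac1{\Omega-1}.$$
For $\gamma=1$ there is no such $\alpha$, because $\lambda'<\Lambda$. By compactness there is none for $\gamma$ close to $1$. This defines $\epsilon$.

For every $\gamma\le2$, the left side is at most $\lambda'^2$. If $\lambda^2<1/(\Omega-1)$, choosing $\lambda'$ close to $\lambda$ therefore allows $\epsilon=1$. ∎

### B.12 Proof of Proposition 4.5

We use Lemma B.4(a) in the vertex setting, where $\|d_g\|^2=2$.

(i) Choose $g$ with $f_g>0$, and put $G=\{g\}$ and $\omega=d_g/4$. Choose $y$ with $\langle d_g,y\rangle=1$ and $\langle d_{g'},y\rangle=2$ for all $g'\ne g$. Then $\langle y-\omega,\omega\rangle=1/8$. The column $J=\sqrt8\,(y-\omega)$ satisfies $(I+JJ^\top)\omega=y$, as required.

(ii) Write $d_i=e_{i,0}-e_{i,1}$. In the orthonormal vectors $d_i/\sqrt2$, the rows of $J$ are $(4,6,0)$, $(3,4,3)$ and $(0,6,4)$. The middle column of $I+JJ^\top$ is $(36,35,36)^\top$. Flipping $x_2$ raises the energy by $1$, so we may take $G=\{(2,1)\}$ and $\omega=d_2/70$. Then $\chi=(36/35,\,1,\,36/35)$. ∎

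### B.13 Proof of Theorem 4.6

(i) The upper bound is Lemma B.2. For equality, let $\theta_i$ be $0$ on $\lfloor s_i/2\rfloor$ labels and $1$ on the others, and start free logits at zero. By symmetry and (1), the mass $\Delta_i$ on the labels of energy $1$ obeys
$$\dot\Delta_i=-\Delta_i^2(1-\Delta_i)^2/\mu_i.$$
So $t\Delta_i\to\mu_i$ and $tL(t)\to N$.

(ii) Let $x^\star$ be the MAP assignment, $X\sim\prod_ip_i$, and $\Delta=F(p)-E_\star\le\Delta_0<\Gamma$. Every $x\ne x^\star$ has $E(x)>F(p)$. By (1),
$$-\sum_iq_i(x_i^\star)=\mathbb E\Bigl[(E(X)-F)\sum_i\mathbf 1\{X_i\ne x_i^\star\}\Bigr]\ge\mathbb E\bigl[(E(X)-F)\mathbf 1\{X\ne x^\star\}\bigr]=\Delta\Pr(X=x^\star).$$
Markov's inequality gives $\Pr(X=x^\star)\ge1-\Delta/\Gamma$. The left side is at most $\sqrt{N^\circ}\,\|q\|$, because $q$ has zero block sums. Hence $\dot\Delta\le-\|q\|^2\le-c_1\Delta^2$, and integration finishes the proof. ∎

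## C Limitations

The thresholds are exact for the class of all branches with a given slope bound. An individual steeper branch may still be lossless. We do not decide this for the fully trained architectures used in the experiments of [1].

The attractor results are asymptotic. They do not bound the time spent near a bad vertex, compare basin sizes, or guarantee global optimality. Theorem 4.1 concerns gradient flow; for gradient descent we prove Corollary 4.4 only. We do not analyze Adam, and we have not tested compression experimentally.
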